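# A Coincidence Theorem over Quaternions and Optimal Observers with One Gain Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quaternionic Grace–Walsh–Szegő theorem. Suppose a monic polynomial of degree $n$ has its zeros in a ball with real center, or in an open left half-space, and satisfies one right-linear equation in its coefficients. Then some polynomial with the same properties has all its zeros in a single similarity class. Hence an observer for an observable single-output system, with one one-sided affine constraint on its gain, attains its least spectral radius with a single pole class. The linear factors cannot in general be taken equal. In the worst case, equal factors increase the optimal radius by a factor of order $\sqrt n$ for real constraints, $(2+o(1))\,n/\ln n$ for complex constraints, and order $n$ for quaternionic constraints. The same estimates show that the largest critical point of a polynomial with zeros in the unit ball has worst-case norm $(1+o(1))\,n/\ln n$.

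## I. INTRODUCTION

Over $\mathbb R$ and $\mathbb C$, a monic polynomial is determined by its zeros. Over the quaternions $\mathbb H$, many polynomials share the same similarity classes of zeros. Sebek [1], [2] showed that every monic quaternionic polynomial can be assigned in companion coordinates, whereas the Ackermann formula requires real target coefficients. This raises two questions. What is gained by noncommuting coefficients, and what does the best target look like?

Both questions matter as soon as the gain is constrained, for example when one state may not be corrected by the measurement. Over $\mathbb C$, one affine constraint is handled by the Grace–Walsh–Szegő coincidence theorem [3, Sec. 3.4]. It says that any value taken by a linear functional on a monic polynomial of degree $n$ with zeros in a disc or half-plane is also taken on $(\lambda-q)^n$, for some $q$ in that region. Blondel, Gürbüzbalaban, Megretski and Overton [4] solved the resulting root optimization problems over $\mathbb C$ and $\mathbb R$. Over $\mathbb H$, even the Gauss–Lucas theorem, a standard consequence of coincidence, fails from degree three on [5]. Its substitutes in [5], [6] use projections of the polynomial onto complex planes.

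We show that coincidence survives when *equal zeros* are replaced by *similar zeros* (Theorem 1). The polynomials needed form a family whose dimension grows with $n$ (Theorem 2). For $m$ constraints, $5m-1$ classes suffice and $2m-1$ can be necessary (Theorem 3).

For single-output observers with one constraint, a single pole class is therefore optimal (Theorem 4). We also determine which constraints allow arbitrarily fast continuous-time decay, which commuting coefficients never achieve (Theorem 5). Finally, we find the worst-case cost of equal factors (Theorem 6) and the asymptotically sharp Gauss–Lucas radius for the unit ball (Theorem 7).

Reducing coincidence to two zeros at a time is familiar from the complex proof in [7], and complex analogues of Theorem 3 appear in [8]. To our knowledge, the quaternionic results are new.

## II. POLYNOMIALS OVER QUATERNIONS

*Quaternions.* The units are $\mathbf i,\mathbf j,\mathbf k$, and $\langle p,q\rangle=\operatorname{Re}(\bar pq)$ is the Euclidean inner product. Two quaternions are similar exactly when they have the same real part and norm. A class on the unit sphere is thus determined by its real part.

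*Polynomials.* The indeterminate $\lambda$ is central. For $a=\sum a_k\lambda^k$, a right zero satisfies $\sum a_kq^k=0$ and a left zero satisfies $\sum q^ka_k=0$. The real polynomial
$$N(a)=\sum_{j,k}\langle a_j,a_k\rangle\lambda^{j+k}$$
equals $|a(\lambda)|^2$ for real $\lambda$, and $N(ab)=N(a)N(b)$.

*Factorization.* We use the following standard facts [9]–[11]. Every monic $a$ of degree $n$ is a product
$$a=(\lambda-q_1)\cdots(\lambda-q_n).\tag{1}$$
Then $a_{n-k}=(-1)^ke_k(q)$, where
$$e_k(q)=\sum_{j_1<\dots<j_k}q_{j_1}\cdots q_{j_k},\qquad N(a)=\prod_j\bigl(\lambda^2-2\operatorname{Re}(q_j)\lambda+|q_j|^2\bigr).$$
The list $[q_1],\dots,[q_n]$ is determined by $N(a)$ up to order and depends continuously on $a$. We call its members the *classes of $a$*. They are exactly the classes containing a right zero, and also exactly those containing a left zero. They can be made to appear in (1) in any order. In particular, every sublist is the list of classes of a monic right factor of $a$.

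*Regions and functionals.* A *region* is an open or closed ball with real center, or an open half-space $\{\operatorname{Re}q<c\}$. A *functional* is a map
$$\ell(a)=\sum_{k=0}^n b_ka_k,\qquad b_k\in\mathbb H.\tag{2}$$
It is right-linear: $\ell(aq)=\ell(a)q$. The substitution $\lambda\mapsto\rho\lambda+c$, with real $\rho>0$ and $c$, preserves the form (2). We may therefore translate and scale regions.

## III. COINCIDENCE OF SIMILARITY CLASSES

**Definition 1** (*Single-class polynomial*). A monic polynomial is *single-class* if $q_1,\dots,q_n$ in (1) are all similar.

We first find straight lines of polynomials whose zeros stay on the unit sphere. Put $t=(\lambda+\lambda^{-1})/2$ and $s=(\lambda-\lambda^{-1})/2$, so that $s^2=t^2-1$. Every $c$ of degree at most $2d$ has a unique expression
$$c=\lambda^d\bigl(E(t)+sO(t)\bigr),\qquad \deg E\le d,\quad \deg O\le d-1,$$
with quaternionic polynomials $E,O$. For real $\lambda\neq0$,
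$$\lambda^{-2d}N(c)=|E|^2+(t^2-1)|O|^2+2s\langle E,O\rangle.\tag{3}$$

**Lemma 1** (*Sliding along the sphere*). Let $c$ be monic of degree $2d$, with distinct classes on the unit sphere whose real parts are $x_1<\dots<x_{2d}$. Let $F\in\mathbb H[t]$ have degree at most $d$ and satisfy $\langle F(t),O(t)\rangle=0$ for all real $t$. For small real $\varepsilon$, the polynomial $c_\varepsilon=c+\varepsilon\lambda^dF(t)$ has degree $2d$ and all its classes lie on the unit sphere. Their real parts are the roots of
$$P_\varepsilon(t)=4^d\prod_j(t-x_j)+2\varepsilon\langle E,F\rangle+\varepsilon^2|F|^2.\tag{4}$$

*Proof.* The left side of (3) is $4^d\prod(t-x_j)$, which is invariant under $\lambda\mapsto\lambda^{-1}$. Hence $\langle E,O\rangle=0$. Applying (3) to $c_\varepsilon$ gives
$$\lambda^{-2d}N(c_\varepsilon)=|E+\varepsilon F|^2+(t^2-1)|O|^2=P_\varepsilon(t).$$
For small $\varepsilon$, this polynomial has $2d$ simple real roots $x_j'$. It is nonnegative for $|t|\ge1$, so these roots lie in $[-1,1]$. Thus $N(c_\varepsilon)$ is a positive multiple of $\prod(\lambda^2-2x_j'\lambda+1)$. ∎

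**Theorem 1** (*Quaternionic coincidence theorem*). Let $\Omega$ be a region and $\ell$ a functional. For every monic $a$ of degree $n$ with zeros in $\Omega$, there is a single-class $a^\circ$ of degree $n$ with zeros in $\Omega$ such that $\ell(a^\circ)=\ell(a)$.

*Proof.* *Normalization.* Subtracting $\ell(a)$ from $b_n$, we may assume $\ell(a)=0$. Call a monic polynomial of degree $n$ in the kernel of $\ell$ a *solution*. The zeros of $a$ lie in a closed ball inside $\Omega$ with real center, which we translate to $0$. By compactness in (1), there is a least $\rho$ such that some solution has its zeros in $|q|\le\rho$. If $\rho=0$, take $a^\circ=\lambda^n$. Otherwise scale so that $\rho=1$.

*Moving all classes to the sphere.* Among solutions with zeros in the closed unit ball, choose one with the least number $d$ of classes on the sphere, counted with multiplicity. Minimality of $\rho$ gives $d\ge1$. Suppose $d<n$. Write the solution as $h(\lambda-p)c$, where $|p|=1$ and $c$ is monic of degree $n-d$ with zeros in the open ball.

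Suppose $\alpha(p):=\ell\bigl(h(\lambda-p)\lambda^k\bigr)\ne0$ for some $k<n-d$. Choose $p'$ near $p$ with $|p'|<1$, and put
$$c'=c-\lambda^k\alpha(p')^{-1}\ell\bigl(h(\lambda-p')c\bigr).$$
Then $h(\lambda-p')c'$ is a solution. Since $c'\to c$ as $p'\to p$, the zeros of $c'$ remain in the open ball. This contradicts the choice of $d$.

Hence all these values vanish, and $c$ can be replaced by $(\lambda-1)^{n-d}$. In every case, some solution has all its classes on the sphere.

*An extremal solution.* Such solutions form a compact set. Choose one that minimizes $x_2-x_1$, where $x_1$ and $x_2$ are the least and greatest real parts of its classes. Subject to this, minimize the number of classes, with multiplicity, whose real part is $x_1$ or $x_2$. Suppose $x_1<x_2$. Write the solution as $hc$, where $c$ is a monic quadratic with these two classes.

*Moving two classes inward.* Apply Lemma 1 with $d=1$. Here $O$ is a constant, so the polynomials $F$ allowed in the lemma form a real vector space of dimension at least six. The conditions
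$$\ell\bigl(h\lambda F(t)\bigr)=0,\qquad \langle E(x_1),F(x_1)\rangle=0$$
are five real linear equations, so they have a solution $F\ne0$. Choose its sign so that $\langle E(x_2),F(x_2)\rangle\ge0$. For $\varepsilon>0$, (4) gives
$$P_\varepsilon(x_j)\ge\varepsilon^2|F(x_j)|^2,\qquad j=1,2.$$
At least one right side is positive, because $\deg F\le1$. For small $\varepsilon$, the roots $x_1',x_2'$ of $P_\varepsilon$ are close to $x_1,x_2$, and $P_\varepsilon$ is negative between them. Therefore
$$x_1\le x_1'<x_2'\le x_2,$$
with at least one outer inequality strict.

Multiply $hc_\varepsilon$ on the right by the inverse of its leading coefficient. By right-linearity, the result is a solution, and all its classes lie on the sphere. It has either a smaller spread of real parts, or the same spread and fewer extreme classes. This contradiction shows that $x_1=x_2$. ∎

*Remark 1.* If $\mathcal D$ is a right-linear operator on polynomials, the left value of $\mathcal Da$ at a fixed point is a functional of $a$. Hence every left zero of $\mathcal Da$, for monic $a$ of degree $n$ with zeros in $\Omega$, already occurs for a single-class $a$ of that kind. Preservation of stability can thus be tested on single-class polynomials.

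The powers $(\lambda-q)^n$ with $|q|=1$ depend on three real parameters. Single-class polynomials with zeros on the unit sphere depend on $2n+1$. The larger dimension is necessary.

**Theorem 2** (*No test family of smaller dimension*). There is a $(2n+1)$-dimensional manifold of single-class polynomials with the following property. Each is the only monic polynomial of degree $n$ with zeros in the closed unit ball that satisfies a suitable equation $\ell(a)=0$.

*Proof.* Let $\hat X$ be the compact set of tuples $q$ of similar quaternions in the closed unit ball. Let $X$ be its part on the sphere, and let $\pi(q)$ be the product (1). Near $q^\circ=(\mathbf i,\dots,\mathbf i)$, the set $X$ is a manifold of dimension $2n+1$. Its tangent vectors at $q^\circ$ have entries $\tau+z_j\mathbf j$, with $\tau\in\mathbb R$ and $z_j\in\mathbb C$. The differential of $\pi$ maps such a vector to
$$-n\tau(\lambda-\mathbf i)^{n-1}-\sum_jz_j(\lambda-\mathbf i)^{j-1}(\lambda+\mathbf i)^{n-j}\,\mathbf j .$$
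The complex polynomials in the sum are linearly independent, so $\pi|_X$ is an immersion at $q^\circ$.

Let $f_0(a)=-\langle a_{n-1},\mathbf i\rangle$. The function $f_0\circ\pi=\sum\langle q_j,\mathbf i\rangle$ has its unique maximum on $\hat X$ at $q^\circ$. There it has a positive radial derivative and a negative definite Hessian along $X$.

For $q\in X$ near $q^\circ$, the immersion property gives a real-linear $f$ near $f_0$ such that $f\circ\pi|_X$ is critical at $q$. Every maximizer of $f\circ\pi$ on $\hat X$ is near $q^\circ$. It lies in $X$ because of the radial derivative, and it equals $q$ by strict concavity in a chart.

Write $f=\operatorname{Re}\ell$ with $\ell$ as in (2), which is possible for every real-linear function of the coefficients. By Theorem 1 and separation, every monic $a$ with zeros in the closed unit ball lies in the convex hull of $\pi(\hat X)$. On this hull, $f$ is maximal only at $\pi(q)$. Thus $\ell(a)=\ell(\pi(q))$ forces $a=\pi(q)$, and the constant can be absorbed into $b_n$. ∎

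**Theorem 3** (*Several constraints*). Let $\ell_1,\dots,\ell_m$ be functionals. For every monic $a$ of degree $n$ with zeros in a region $\Omega$, some monic $a^\circ$ of degree $n$ with zeros in $\Omega$ has the same $m$ values and at most $5m-1$ distinct classes. In general, this bound cannot be lowered below $2m-1$.

*Proof.* *Upper bound.* We may take $\Omega$ to be the closed unit ball. The monic polynomials with zeros in $\Omega$ and the prescribed values form a compact set $K$. Choose $a^\circ\in K$ with the largest Euclidean coefficient norm. It is not the midpoint of a segment in $K$.

Suppose $a^\circ=hc$, where $c$ has degree $m+1$ and interior zeros. Some $y\neq0$ of degree at most $m$ satisfies $\ell_j(hy)=0$ for all $j$. Then $h(c\pm\varepsilon y)\in K$ for small $\varepsilon$, a contradiction. So at most $m$ classes are interior.

Suppose $a^\circ=hc$, where $c$ has degree $2d=4m$ and distinct classes on the sphere. The polynomials $F$ of degree at most $d-1$ with $\langle F,O\rangle=0$ form a real space of dimension at least $4d-(2d-1)=4m+1$. Some such $F\ne0$ satisfies $\ell_j(h\lambda^dF)=0$ for all $j$. The polynomials $c_{\pm\varepsilon}$ are monic, so Lemma 1 again gives a segment. Hence at most $4m-1$ distinct classes lie on the sphere.

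*Lower bound.* Let $a$ have degree $n=2m-1$ and distinct classes on the unit sphere. Fix distinct reals $\sigma_1,\dots,\sigma_m>1$ and define columns
$$u(x)=\bigl(x(\sigma_j)\bigr)_j,\qquad v(x)=\bigl(\sigma_j^nx(1/\sigma_j)\bigr)_j.$$
Since $|\sigma-q|^2-|1-\sigma q|^2=(\sigma^2-1)(1-|q|^2)$, every monic $x$ of degree $n$ with zeros in the closed unit ball has $\|u(x)\|\ge\|v(x)\|$. Equality holds for $x=a$. Impose the $m$ constraints
$$u(x)=u(a)\,v(a)^*v(x)/\|v(a)\|^2 .$$
They force equality in the Cauchy–Schwarz inequality, so $v(x)=v(a)q$ and $u(x)=u(a)q$ for some $q$. Thus $x=aq$ at $n+1$ real points, and $x=a$. ∎

## IV. OBSERVERS WITH ONE GAIN CONSTRAINT

*Model.* Let $A\in\mathbb H^{n\times n}$ and $C\in\mathbb H^{1\times n}$ be an observable pair. The error matrix of a full-order observer is $A-LC$. By [1, Thms. 1, 3, 5], there are an invertible $T$ and a column $\alpha$, independent of $L$, such that $A-LC$ is similar to the companion matrix of the monic polynomial $a$ with
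$$[a_0\ \cdots\ a_{n-1}]^{\mathsf T}=\alpha+T^{-1}L.$$
The right spectrum of $A-LC$ consists of the classes of $a$. The *spectral radius* is $\max|q_j|$ and the *decay rate* is $-\max\operatorname{Re}q_j$.

*Constraint.* Fix a nonzero row $w\in\mathbb H^{1\times n}$ and $\gamma\in\mathbb H$. Call $L$ *admissible* if $wL=\gamma$. This is the equation $\ell(a)=0$ with
$$[b_0\ \cdots\ b_{n-1}]=wT,\qquad b_n=-wT\alpha-\gamma.$$
Every functional with $b_0,\dots,b_{n-1}$ not all zero arises in this way.

**Theorem 4** (*One pole class is optimal*).

1. The least spectral radius over admissible gains is attained by a gain for which $A-LC$ has a single right-eigenvalue class.
2. If some admissible gain has decay rate greater than $\sigma$, so does an admissible gain with a single class.

*Proof.* The least radius $\rho$ exists by compactness in (1). Apply Theorem 1 to $\{|q|\le\rho\}$ and to $\{\operatorname{Re}q<-\sigma\}$. ∎

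*Example 1.* Let $A=\begin{bmatrix}0&0\\1&0\end{bmatrix}$ and $C=[0\ \ 1]$, so that $L=[a_0\ \ a_1]^{\mathsf T}$. Put $\beta=(\mathbf i+\mathbf j)/2$ and impose $[\mathbf k\ \ {-\beta}]L=-1$, that is,
$$1+\beta(q_1+q_2)+\mathbf kq_1q_2=0.$$
If $q_1=q_2$, this common value is a right zero of $(1+\mathbf i\lambda)(1+\mathbf j\lambda)$ and has norm $1$. The discrete-time observer then fails to converge.

By Theorem 4, the optimum has $|q_1|=|q_2|=r$. This is feasible exactly when $|1+\beta q_1|=r|\beta+\mathbf kq_1|$, or
$$1-r^4=(1+r^2)\langle q_1,\mathbf i\rangle+(1-r^2)\langle q_1,\mathbf j\rangle .$$
The least such $r$ solves $1-r^4=r\sqrt{2+2r^4}$, giving $r\approx0.588$.

In continuous time, the advantage of noncommuting coefficients can be unbounded.

**Theorem 5** (*Arbitrarily fast constrained observers*). Let $\nu$ be the least index with $b_\nu\ne0$. Admissible gains achieve arbitrarily large decay rates if and only if $2\le\nu\le n-2$. For every fixed constraint, the decay rate is bounded over admissible polynomials with commuting coefficients.

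*Proof.* Call a polynomial *stable* if its classes have negative real parts.

*A stable quartic with a missing term.* Write $(\lambda^2+\delta\lambda+1)^4=\sum c_k\lambda^k$ and form
$$\begin{bmatrix}1&c_7/2&c_5/2&0\\ c_7/2&c_6&c_4/2&c_3/2\\ c_5/2&c_4/2&c_2&c_1/2\\ 0&c_3/2&c_1/2&1\end{bmatrix}.$$
At $\delta=0$ this matrix is block diagonal with blocks $1$, $\begin{bmatrix}4&3\\3&4\end{bmatrix}$, $1$. For small $\delta>0$ it is therefore positive definite, and so it is the Gram matrix of four quaternions $1,h_3,h_1,h_0$. The polynomial $h=\lambda^4+h_3\lambda^3+h_1\lambda+h_0$ has $N(h)=(\lambda^2+\delta\lambda+1)^4$ and is stable.

*Sufficiency.* If $h$ is monic and stable of degree $d$, then so are $\lambda h+\varepsilon h_0$ and $\lambda^{d+1}+h/\varepsilon$, with degree $d+1$, for small $\varepsilon>0$. Indeed, $2d$ roots of their norm polynomials tend to those of $N(h)$. The other two are asymptotic to $-\varepsilon$ and $-1/\varepsilon$, respectively. Starting from the quartic, we obtain a monic stable $h$ of degree $n$ with $h_\nu=0$ whenever $2\le\nu\le n-2$.

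Put $a(\lambda)=R^n\tilde h(\lambda/R)$, where $\tilde h=h+\eta\lambda^\nu$. The constraint holds for
$$\eta=-b_\nu^{-1}\sum_{k>\nu}b_kh_kR^{\nu-k}.$$
As $R\to\infty$, we have $\tilde h\to h$, so the decay rate of $a$ tends to infinity.

*Necessity.* Let $a$ be admissible with $\operatorname{Re}q_j\le-\sigma\le-1$ for all $j$. Put $S=\sum|q_j|^{-2}\le n/\sigma^2$. From (1), $|a_k|\le\binom nk|a_0|S^{k/2}$.

If $\nu=n-1$, then $a_{n-1}$ is fixed and $\operatorname{Re}a_{n-1}\ge n\sigma$. If $\nu=0$, the constraint gives $1=O(S^{1/2})$. If $\nu=1$, it gives $|a_1|=O(|a_0|S)$, while the logarithmic derivative of $N(a)$ at $0$ gives
$$\frac{|a_1|}{|a_0|}\ge\frac{\langle a_0,a_1\rangle}{|a_0|^2}=-\sum_j\frac{\operatorname{Re}q_j}{|q_j|^2}\ge\sigma S.$$
In each case $\sigma$ is bounded.

*Commuting coefficients.* Normalize $b_\nu=1$. Commuting coefficients lie in one copy of $\mathbb C$. Projecting the constraint orthogonally onto it gives $\sum b_k'a_k=0$, with $b_\nu'=1$ and $|b_k'|\le|b_k|$. If the decay rate is $\sigma$, the classical coincidence theorem gives a root of
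$$\sum_{k\ge\nu}b_k'\binom nk(-q)^{n-k}$$
with $\operatorname{Re}q\le-\sigma$. The roots of these polynomials are uniformly bounded. ∎

## V. THE COST OF EQUAL FACTORS

With $\beta_k=(-1)^kb_{n-k}$, the constraint reads
$$\Phi(q):=\sum_{k=0}^n\beta_ke_k(q)=0.\tag{5}$$
If $\beta_0=0$, all poles can be placed at zero. We therefore normalize $\beta_0=1$ and assume that some other $\beta_k$ is nonzero.

**Definition 2** (*Worst-case cost*). Let $\rho_*$ be the least value of $\max|q_j|$ subject to (5). Let $\rho_0$ be the least value when also $q_1=\dots=q_n$. For $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, let $\kappa_n(\mathbb F)$ be the supremum of $\rho_0/\rho_*$ over constraints with all $\beta_k\in\mathbb F$.

The radius $\rho_0$ is the least norm of a zero of $g=\sum\binom nk\beta_k\lambda^k$. For a real constraint, the classical theorem shows that $\rho_0$ is the optimum over all targets with commuting coefficients. These include every target covered by the Ackermann formula of [1]. For a complex constraint, $\rho_0$ is the optimum over complex targets.

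**Theorem 6** (*Three growth rates*). As $n\to\infty$,
$$\kappa_n(\mathbb R)=\Theta(\sqrt n),\qquad \kappa_n(\mathbb C)=(2+o(1))\frac n{\ln n},\qquad \kappa_n(\mathbb H)=\Theta(n).$$

Write $\hat e_k=e_k/\binom nk$ for the symmetric means. We need one standard estimate.

**Lemma 2** (*Means of centered numbers*). If $d_1,\dots,d_n\in\mathbb C$ have sum zero and $\frac1n\sum|d_j|^2\le v$, then $|\hat e_k(d)|\le(\mathrm ekv/n)^{k/2}$ for $1\le k\le n$.

*Proof.* Assume $v>0$. The arithmetic–geometric mean inequality gives
$$\prod|1+zd_j|\le(1+v|z|^2)^{n/2}\le \mathrm e^{nv|z|^2/2}.$$
Apply Cauchy's estimate on $|z|^2=k/(nv)$ and use $\binom nk\ge(n/k)^k$. ∎

*Proof of Theorem 6.* *Normalization.* Scale so that $\rho_0=1$. Factoring the monic polynomial $\lambda^ng(1/\lambda)$ gives
$$g=\prod_{j=1}^n(1+p_j\lambda),\qquad \max|p_j|=1,\qquad\beta_k=\hat e_k(p).$$
For real or complex constraints we take $p_j\in\mathbb C$. Conversely, every tuple $p$ with $\max|p_j|=1$ defines a constraint with $\rho_0=1$. Below, $r<1$ denotes an upper bound for all $|q_j|$.

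*Upper bound over $\mathbb H$.* Since $|\beta_k|\le1$, we have $|\Phi(q)-1|\le(1+r)^n-1$. Hence $\rho_*\ge2^{1/n}-1\ge(\ln2)/n$.

*Lower bound over $\mathbb H$.* Let the first $\lfloor n/2\rfloor$ entries of $p$ be $\mathbf i$ and the others $\mathbf j$. Then $\beta_k$ is the expectation of $\mathbf i^H\mathbf j^{k-H}$, where $H$ is hypergeometric. Comparison with sampling with replacement shows that the law of $H$ is within total variation distance $k^2/(2n)$ of the binomial law with parameters $k,\frac12$. Thus $|\beta_k-\beta_k^\infty|\le k^2/n$, where
$$\beta_0^\infty=1,\qquad\beta_{k+1}^\infty=\tfrac12(\mathbf i\beta_k^\infty+\beta_k^\infty\mathbf j).$$
For $u=(1-\mathbf k)/2$ we have $\mathbf iu=u\mathbf j=(\mathbf i+\mathbf j)/2$. Hence $\beta_k^\infty=u\mathbf j^k$ for $k\ge1$.

The sums $X_m=\sum_k\mathbf j^ke_k(q_1,\dots,q_m)$ satisfy $X_0=1$ and $X_m=X_{m-1}+\mathbf jX_{m-1}q_m$. Choose $q'=(q_1,\dots,q_{n-1})$ so that
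$$X_m=\exp\Bigl(-\frac{\pi m}{2(n-1)}\mathbf k\Bigr),\qquad 0\le m\le n-1.$$
Then $X_{n-1}=-\mathbf k$, $|q_m|\le\pi/(2(n-1))$, and $|e_k(q')|\le(\pi/2)^k/k!$. Now $\Phi(q)=U+Vq_n$, with
$$U=\sum_k\beta_ke_k(q')=1+u(X_{n-1}-1)+O(1/n)=O(1/n),$$
$$V=\sum_k\beta_{k+1}e_k(q')=u\mathbf jX_{n-1}+O(1/n).$$
Taking $q_n=-V^{-1}U$ shows that $\rho_*=O(1/n)$.

*Operator form for complex $p$.* Regard $\mathbb H$ as a two-dimensional complex Hilbert space, with $\mathbb C$ acting on the left. The map $Q_j:x\mapsto xq_j$ is complex-linear and has norm $|q_j|$. Put
$$M(z)=(I+zQ_n)\cdots(I+zQ_1)=\sum M_kz^k,\qquad W=\sum\beta_kM_k.$$
Then $\Phi(q)=W1$, so (5) makes $W$ singular. Conversely, if $Wx=0$ with $x\ne0$, the tuple $(xq_jx^{-1})_j$ solves (5) and has the same norms. Moreover,
$$W=\frac1{n!}\sum_{\pi\in S_n}(I+p_{\pi(n)}Q_n)\cdots(I+p_{\pi(1)}Q_1).\tag{6}$$
For $|z|\le1$, put
$$\Gamma(z)=\prod_j\|I+zQ_j\|\,\|(I+zQ_j)^{-1}\|\le\Bigl(\frac{1+r}{1-r}\Bigr)^n.\tag{7}$$
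For real $z$, each factor $I+zQ_j$ is right multiplication by a quaternion, so $\Gamma(z)=1$.

*Upper bounds over $\mathbb R$ and $\mathbb C$.* Let $\mu=\beta_1$ be the mean of the $p_j$, and put $d_j=p_j-\mu$. Expanding (6) gives
$$W=\sum_{J\subseteq\{1,\dots,n\}}\hat e_{|J|}(d)\,M_J,$$
where $M_J$ is obtained from $M(\mu)$ by replacing $I+\mu Q_j$ with $Q_j$ for $j\in J$. We have $\hat e_1(d)=0$ and
$$\|M(\mu)^{-1}M_J\|\le\Gamma(\mu)\bigl(r/(1-r)\bigr)^{|J|}.$$
If $W$ is singular, then $\|M(\mu)^{-1}W-I\|\ge1$. Lemma 2 with $v=1$ yields
$$1\le\Gamma(\mu)\,\Psi\Bigl(\frac{r\sqrt n}{1-r}\Bigr),\qquad\Psi(x)=\sum_{k\ge2}\frac{(\mathrm ek)^{k/2}}{k!}x^k.\tag{8}$$
The function $\Psi$ is entire and is $O(x^2)$ at zero. For a real constraint, $\Gamma(\mu)=1$, so $r\sqrt n$ is bounded below by a positive constant. For a complex constraint and $r=(\frac12-\varepsilon)(\ln n)/n$, the right side of (8) is $O(n^{-2\varepsilon}\ln^2n)$. This contradicts (8) for large $n$.

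*Lower bound over $\mathbb R$.* Take $g=(1+\lambda^2)^{\lfloor n/2\rfloor}$. The odd $\beta_k$ vanish, and $n^k\beta_{2k}\to(2k)!/(2^kk!)$. Thus $n^{k/2}\beta_k$ tends to the $k$th moment of a standard normal variable $\zeta$.

Let $q$ consist of eight constant blocks of length $\lfloor n/8\rfloor$, followed by zeros. The block values are
$$\tfrac4{\sqrt n}\,(\mathbf i,\mathbf j,\mathbf j,\mathbf i,\mathbf i,\mathbf j,\mathbf j,\mathbf i).$$
Conjugation reverses products, and this list is a palindrome of imaginary quaternions. Hence every $e_{2k}(q)$ is real, and so is $\Phi(\theta q)$ for $0\le\theta\le1$.

The numbers $n^{-k/2}e_k(q)$ tend to the Taylor coefficients of $Y(x)^2$, where
$$Y(x)=\mathrm e^{\mathbf ix/2}\mathrm e^{\mathbf jx}\mathrm e^{\mathbf ix/2}=\mathrm e^{\mathbf ix}\cos x+\mathbf j\sin x .$$
Here $\operatorname{Re}(Y^2)=2\cos^4x-1$. Lemma 2 gives the summable bound $|\beta_ke_k(q)|\le(\mathrm ek)^{k/2}4^k/k!$. By dominated convergence,
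$$\Phi(q)\to\mathbb E\,(2\cos^4\zeta-1)=-\tfrac14+\mathrm e^{-2}+\tfrac14\mathrm e^{-8}<0.$$
Since $\Phi(0)=1$, some $\theta q$ solves (5). Thus $\rho_*\le4/\sqrt n$ for large $n$.

*Lower bound over $\mathbb C$.* Take $p_j=\mathbf i\xi_j$, where $n_0$ of the $\xi_j$ equal $0$ and the others equal $1$. As $q_j$ ranges over the imaginary quaternions, $\mathbf iQ_j$ ranges over all traceless Hermitian operators. Let $m=\lfloor1/r\rfloor$ and assume $2m<n$. Choose
$$\mathbf iQ_j=r\begin{bmatrix}1&0\\0&-1\end{bmatrix}$$
for the first $m$ and the last $m$ indices, and $\mathbf iQ_j=r\begin{bmatrix}0&1\\1&0\end{bmatrix}$ for the others.

Then $W$ is a real matrix. If $\det W<0$, replacing $q$ by $\theta q$ makes $W$ singular for some $\theta\in(0,1)$, and so $\rho_*<r$.

Put $y_j=(1-r\xi_j)/(1+r\xi_j)$. After division by $\frac12\prod(1+r\xi_j)$, each product in (6) becomes
$$\begin{bmatrix}1&0\\0&Y_3\end{bmatrix}\begin{bmatrix}1+Y_2&1-Y_2\\1-Y_2&1+Y_2\end{bmatrix}\begin{bmatrix}1&0\\0&Y_1\end{bmatrix},$$
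where $Y_1,Y_2,Y_3$ are the products of the $y_{\pi(j)}$ over the three blocks. With $\hat e_b=\hat e_b(y)$, it follows that $W$ is a positive multiple of
$$\begin{bmatrix}1+\hat e_{n-2m}&\hat e_m-\hat e_{n-m}\\ \hat e_m-\hat e_{n-m}&\hat e_{2m}+\hat e_n\end{bmatrix}.$$
The $\hat e_b$ lie in $(0,1]$ and decrease with $b$, so this matrix has determinant at most $\hat e_{2m}-\hat e_m^2+5\hat e_{n-2m}$. All but $n_0$ of the $y_j$ are at most $\mathrm e^{-2r}$, and $mr\le1$. Therefore
$$\hat e_m^2-\hat e_{2m}>5\,\mathrm e^{4-2r(n-n_0)}\quad\Longrightarrow\quad\rho_*<r.\tag{9}$$

Fix $0<\varepsilon<1$, and take $n_0=\lfloor\varepsilon n\rfloor$ and $r=(1+\varepsilon)\ln n/(2(n-n_0))$. Then $2m<n$ for large $n$, and the exponential term in (9) is $O(n^{-1-\varepsilon})$.

Let $\bar y$ and $v$ be the mean and variance of the $y_j$. Then $m^2v\to4\varepsilon(1-\varepsilon)$, and $\bar y^{2m}$ stays bounded away from zero. For $d_j=y_j-\bar y$ we have $\hat e_2(d)=-v/(n-1)$. Lemma 2 gives, for $b\le2m$,
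$$\hat e_b=\sum_k\binom bk\bar y^{\,b-k}\hat e_k(d)=\bar y^{\,b}\Bigl[1-\binom b2\frac v{(n-1)\bar y^2}+O(n^{-3/2})\Bigr].$$
Consequently,
$$\hat e_m^2-\hat e_{2m}=\bar y^{2m}\Bigl[\frac{m^2v}{(n-1)\bar y^2}+O(n^{-3/2})\Bigr],$$
which is at least a positive constant times $1/n$. Thus (9) applies for large $n$ and gives
$$\kappa_n(\mathbb C)\ge\frac{2(1-\varepsilon)}{1+\varepsilon}\,\frac n{\ln n}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## VI. THE GAUSS–LUCAS RADIUS OVER $\mathbb H$

Prescribing a left zero of the derivative $a'$ is one constraint of the form (2). Let $R_n$ be the supremum of the norms of zeros of $a'$, over monic $a$ of degree $n\ge2$ with zeros in the closed unit ball. Its complex counterpart equals $1$ in every degree.

**Theorem 7** (*Sharp growth of critical points*). As $n\to\infty$,
$$R_n=(1+o(1))\,\frac n{\ln n}.$$

*Proof.* *Reduction.* Every zero of $a'$ is similar to a left zero $\omega$. We may assume $\omega\neq0$. After conjugating all coefficients and scaling, we have $\omega\in\mathbb C$ and $|\omega|=1$. With $z=-1/\omega$, the equation for a left zero is
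$$\sum_k\Bigl(1-\frac kn\Bigr)z^ke_k(q)=0.$$
This is (5) with $p=(z,\dots,z,0)$. Hence $1/R_n$ is the infimum of $\rho_*$ over these constraints with $|z|=1$.

*Upper bound.* Here $W=M(z)-zM'(z)/n$. If $W$ is singular, then $n/z$ is an eigenvalue of $D=M(z)^{-1}M'(z)$. Put $\tilde r=r/(1-r)$. We have
$$|\operatorname{tr}D|=\Bigl|\sum_j\operatorname{tr}\bigl((I+zQ_j)^{-1}Q_j\bigr)\Bigr|\le2n\tilde r,\qquad\|M'(z)\|\le n\tilde r\prod_j\|I+zQ_j\|.$$
Every invertible $2\times2$ matrix $G$ satisfies $\|G\|^2/|\det G|=\|G\|\|G^{-1}\|$. Thus $|\det D|\le n^2\tilde r^2\Gamma(z)$. The characteristic equation of $D$ now gives
$$1\le2\tilde r+\tilde r^2\Gamma(z).$$
By (7), the right side tends to zero when $r=(1-\varepsilon)(\ln n)/n$. Hence $R_n\le(1+o(1))\,n/\ln n$.

*Lower bound.* Take $z=\mathbf i$ and use (9) with $n_0=1$ and $r=(1+\varepsilon)(\ln n)/(n-1)$. Put $y=(1-r)/(1+r)$ and $\eta=(y^{-1}-1)/n$. Then $\hat e_b=y^b(1+b\eta)$, so
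$$\hat e_m^2-\hat e_{2m}=y^{2m}m^2\eta^2=(4\mathrm e^{-4}+o(1))\,n^{-2}.$$
The exponential term in (9) is $O(n^{-2-2\varepsilon})$. Hence $R_n\ge1/r$ for large $n$, and we let $\varepsilon\to0$. ∎

## VII. CONCLUSIONS

For balls with real center and open left half-spaces, the Grace–Walsh–Szegő theorem holds over $\mathbb H$ with coincidence of similarity classes. A single-output observer with one constraint $wL=\gamma$ therefore needs only one pole class. The freedom inside that class can reduce the spectral radius by a factor of order $\sqrt n$ compared with all commuting targets, even for a real constraint. For the constraints identified in Theorem 5, it removes the limit on the decay rate altogether.

Unlike its complex counterpart, Theorem 1 does not give a closed formula for the optimal gain. The exact number of classes in Theorem 3 for $m\ge2$, and the constants for $\mathbb R$ and $\mathbb H$ in Theorem 6, also remain open.
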